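# Consistent contrastive embeddings for almost every data distribution

Claude

*Autonomous unpublished manuscript*

**Neural embeddings can be compared across runs and animals only if the training objective determines them. The consistency guarantees for CEBRA assume that the model reproduces the log-density ratio of the data exactly, which a low-dimensional embedding can rarely do. Here we remove this assumption. Fix any embedding dimension, temperature and number of negative samples. We prove that for almost every distribution of positive pairs, the InfoNCE loss has a minimizer among all measurable normalized encoders, that it is unique up to an orthogonal map, and that every nearly optimal model is close to it. No diversity condition is needed, and the models may differ in architecture and recording modality. We also give rates for binned embeddings and for Lipschitz and smooth encoders, and show that "almost every" cannot be replaced by "every".**

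A main reason to use CEBRA, the contrastive method of Schneider, Lee and Mathis [1], is that independently trained models agree. Their Propositions 3–5, which build on Roeder et al. [2], explain this in two steps. A minimizer of the InfoNCE loss has similarity $\log(p/q)+C(x)$, where $p$ and $q$ are the positive and negative distributions. Two sufficiently diverse models with this similarity are then linearly related.

The first step requires the data to be *realizable*: some $E$-dimensional model must attain the minimum over all similarity functions. Then $\log(p/q)$ has rank at most $E$, up to offsets. For all other data, training is a non-convex approximation problem, and equal losses need not imply equal similarities.

Later work has strengthened the second step. Marconato et al. [3] drop diversity for models with equal output distributions, Nielsen et al. [4] allow approximately equal logits, and Gupta et al. [5] obtain orthogonal maps from matching kernels. These results take agreement of the outputs as given. Results that start from the loss assume a particular data model [6–9], or use a quadratic loss that reduces to an eigenvalue problem [10].

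We address the first step. To our knowledge, this is the first consistency theorem for InfoNCE at a fixed embedding dimension that needs neither realizability nor a parametric model of the data.

## Results

### Consistency does not need a perfect fit

Consider time-contrastive learning with a shared encoder and cosine similarity. The latent $u$ has an arbitrary atomless stationary distribution $\mu$, from which negatives are drawn. Positive pairs have a bounded density $r(u,v)$ with respect to $\mu\otimes\mu$.

Our main result (Prop. 6) is that for almost every $r$ there are a map $h^*$ and a function $\Omega$ such that

$$\min_{Q\in O(E)}\ \mathbb E\,|f(g(u))-Qh^*(u)|^2\le\Omega(\varepsilon),\qquad \lim_{\varepsilon\to0}\Omega(\varepsilon)=0 .$$

This holds for every injective mixing function $g$ and every encoder $f$ whose loss is within $\varepsilon$ of the best value possible in dimension $E$. Two animals with the same latent dynamics thus yield the same embedding. The result includes all realizable distributions, which are themselves non-generic. It also holds after an arbitrarily small perturbation of any smooth density, with any prescribed finite number of derivatives (Cor. 1).

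The main difficulty is that the set of all encoders is not compact. Nearly optimal encoders could oscillate ever faster and never converge, even if the exact minimizer is unique. We show that such oscillation forces $r$ to have a special factorized form on a set of positive measure, which almost no density has (Props. 4 and 5).

### The excess loss controls the disagreement between runs

Now allow any negative distribution, separate encoders, and noisy or non-injective observations. Exact minimizers within any fixed model class have the same centered similarity for almost every $r$ (Prop. 2). For two models with excess loss at most $\varepsilon$, Prop. 8 bounds the squared distance between the centered similarities:

| Model class | Distributions covered | Bound |
|---|---|---|
| Any class, averaged within $N$ bins | Every $r$, after Gaussian jitter of size $\sigma$, with probability $1-\delta$ | $O\big(N^{3/2}\varepsilon/(\sigma\delta)\big)$ |
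| Uniformly Lipschitz on a bounded subset of $\mathbb R^D$ | Almost every $r$ | $O(\varepsilon^\alpha)$ for all $\alpha<4/(4+3D)$ |
| Bounded in $C^{2D+1}$ | Almost every $r$ | $O(\varepsilon)$ |

Averaging within behavioral bins is how embeddings of different rats are compared in [1]. The other two rows cover ReLU and GELU networks with bounded weights, provided any normalization divides by a quantity bounded away from zero. Prop. 1 turns the bounds into bounds on the embeddings.

### Symmetric designs are exceptions

Suppose positive pairs share one of $N\ge E+2$ equally likely labels. Then two equally good, optimal or nearly optimal models can have a consistency score of $R^2\le E/(N-1)$, at every temperature and batch size (Prop. 9). The dependence on $N$, $\sigma$ and $\delta$ in the first row of the table is also optimal (Prop. 10).

## Discussion

Consistency can hold without recovery of the latents. For non-realizable data, $h^*$ need not be linear or injective, and it may depend on the dimension, temperature and batch size. With these fixed, it is a reproducible property of the latent dynamics.

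The guarantees concern near-global minimizers of the expected loss, and do not show that gradient descent finds them. An almost-everywhere statement does not certify a particular distribution, and we give no rate for unrestricted encoders. When positives depend only on a behavioral label, the distribution is not generic. The binned result then applies, since the user controls the sampling table.

## Methods

### Sampling distributions

Reference and positive samples have marginals $\mu$ and $\mu'$ on standard Borel spaces $X$ and $Y$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products, and $|\cdot|$ for the Euclidean norm. Kernels are identified with their integral operators.

Let $\Pi$ be the orthogonal projection of $L^2(\mu\otimes\mu')$ that removes row and column means. Let $V$ be the space of bounded kernels in its range, with the supremum norm, and put $\mathcal A=1+V$. The non-negative elements of $\mathcal A$ are the bounded densities of positive pairs with the given marginals. They contain a ball in $\mathcal A$. It is convenient to define the loss on all of $\mathcal A$.

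### Models and objective

A model $\theta=(f,f')$ consists of measurable encoders $f:X\to Z$ and $f':Y\to Z$. Here $Z\subset\mathbb R^E$ is compact, with $|z|\le R$ on $Z$. The model is *shared* if $(X,\mu,f)=(Y,\mu',f')$.

Put $\psi_\theta(x,y)=\phi(f(x),f'(y))/\tau$, where $\phi(z,z')$ is $z^\top z'$ or $-\frac12|z-z'|^2$. Cosine similarity is the first choice with $Z=S^{E-1}$. For a negative distribution $q$ and $n\in\{1,2,\dots,\infty\}$ independent negatives, the loss of [1] is

$$L_r(\theta)=-\langle r,\psi_\theta\rangle+J(\theta),\qquad
J(\theta)=\begin{cases}\mathbb E\log\sum_{i=1}^n e^{\psi_\theta(x,y_i)},&n<\infty,\\ \mathbb E\log\int e^{\psi_\theta(x,y)}q(dy|x),&n=\infty,\end{cases}$$

where $x\sim\mu$ and $y_i\sim q(\cdot|x)$. For both choices of $\phi$, the *centered similarity* is

$$k_\theta=\Pi\psi_\theta=(f(x)-\mathbb Ef)^\top(f'(y)-\mathbb Ef')/\tau .$$

For $\xi\in V$ we therefore have

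$$L_{r+\xi}(\theta)=L_r(\theta)-\langle\xi,k_\theta\rangle.\tag{1}$$

The *excess loss* in a class $\Theta$ is $\varepsilon_r(\theta)=L_r(\theta)-\inf_\Theta L_r$.

## Supplementary Note

We first reduce consistency to agreement of centered similarities and treat exact minimizers. We then prove compactness, which gives the main result, and finish with rates and counterexamples. Statements quoted from other work are labeled by letters.

### Notions of consistency

**Definition 1 (Consistency).** A density $r$ is *consistent* for $\Theta$ if all minimizers of $L_r$ in $\Theta$ have the same $k_\theta$. It is *strongly consistent* if

$$\omega_r(\varepsilon)=\sup\{\|k_\theta-k_{\tilde\theta}\|:\ \varepsilon_r(\theta),\varepsilon_r(\tilde\theta)\le\varepsilon\}\longrightarrow0\quad\text{as }\varepsilon\downarrow0.$$

**Definition 2 (Unrestricted setup).** Here $X=Y=U$ is the latent space, $\mu=\mu'$ is atomless, $q(\cdot|u)=\mu$, and $\Theta$ consists of all shared measurable encoders $h:U\to Z$. We call $r$ *realizable* if $n=\infty$ and $\psi_h(u,v)=\log r(u,v)+C(u)$ for some $h$ and $C$.

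An injective measurable mixing function $g:U\to\mathbb R^D$ has a measurable left inverse, by the Lusin–Souslin theorem. As $f$ ranges over measurable encoders, $h=f\circ g$ thus ranges over all of $\Theta$. The loss depends only on $h$, so this setup covers all such $g$ at once.

**Definition A (Almost every [11]).** A Borel set $B\subset\mathcal A$ is *shy* if some random element $\xi$ of a separable subspace of $V$ satisfies $\mathbb P(r+\xi\in B)=0$ for all $r\in\mathcal A$. A property holds for *almost every* $r$ if it holds outside a shy set.

Shy sets have empty interior and are closed under countable unions. In finite dimensions they are the Borel sets of Lebesgue measure zero.

Call a Borel set *thin along* $e\in V\setminus\{0\}$ if it meets every line parallel to $e$ in a countable set. If $B_j$ is thin along $e_j$, then $\bigcup_jB_j$ is shy. To see this, rescale so that $\sum\|e_j\|_\infty<\infty$ and apply Fubini's theorem to $\xi=\sum\zeta_je_j$. Throughout, $\zeta$ denotes a family of independent standard Gaussians.

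### Centered similarities determine the embedding

The following estimates are standard; compare [12] for the first and [4] for the second.

**Proposition 1.**

1. Let $f,\tilde f\in L^2(\mu;\mathbb R^E)$ have kernels $K=f(x)^\top f(y)$ and $\tilde K=\tilde f(x)^\top\tilde f(y)$. Then
$$\min_{Q\in O(E)}\|\tilde f-Qf\|^2\le\sqrt{2E}\,\|K-\tilde K\|.$$
If $\mathbb Eff^\top\succeq cI$ with $c>0$, the left side is also at most $2\|K-\tilde K\|^2/c$.
2. For any two models with $\operatorname{Cov}(f')\succeq cI$,
$$\min_{A,b}\|f-A\tilde f-b\|^2\le\tau^2\|k_\theta-k_{\tilde\theta}\|^2/c.$$

*Proof.* (1) View the encoders as operators $F,\tilde F:\mathbb R^E\to L^2$, so that $K=FF^*$. After an orthogonal map, $F^*\tilde F$ is symmetric and positive semidefinite. Put $\Delta=\tilde F-F$ and $S=\tilde F+F$. Then $2(\tilde K-K)=\Delta S^*+S\Delta^*$ and $\Delta^*S$ is symmetric. Hence

$$2\|\tilde K-K\|^2=\operatorname{tr}(\Delta^*\Delta\,S^*S)+\operatorname{tr}\big((\Delta^*S)^2\big)\ge\operatorname{tr}(\Delta^*\Delta\,S^*S).$$

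The first bound follows from $S^*S\succeq\Delta^*\Delta$ and $\operatorname{tr}((\Delta^*\Delta)^2)\ge\|\Delta\|^4/E$. The second follows from $S^*S\succeq F^*F$.

(2) Center the encoders, and let $P$ project onto the orthogonal complement of the range of $\tilde F$. Then $\tau P(k_\theta-k_{\tilde\theta})=PFF'^*$, whose squared norm is at least $c\|PF\|^2$. The residual of the regression is $\|PF\|^2$. ∎

### Exact minimizers agree for almost every distribution

This step is the classical argument that a minimizer is unique where the value function is differentiable; see [13] for related results.

**Proposition 2.** Let $\Theta$ be any class, and let nonzero $e_1,e_2,\ldots\in V$ span a dense subspace of $\Pi L^2$. For shared models, density in its symmetric part suffices. There are sets $B_j$, thin along $e_j$, such that every $r\notin\bigcup_jB_j$ is consistent.

*Proof.* By (1), $\Phi(r)=\inf_\Theta L_r$ is concave and Lipschitz. Let $B_j$ be the set of $r$ for which $t\mapsto\Phi(r+te_j)$ is not differentiable at $0$. It is Borel, because the one-sided derivatives are pointwise limits of continuous functions. It is thin, because a concave function on a line has countably many kinks.

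If $\theta$ minimizes $L_r$, then $\Phi(r+te_j)\le\Phi(r)-t\langle e_j,k_\theta\rangle$, with equality at $t=0$. For $r\notin B_j$, the derivative is therefore $-\langle e_j,k_\theta\rangle$. These numbers do not depend on the minimizer, and they determine $k_\theta$. ∎

Consistency does not imply strong consistency. In the unrestricted setup, take cosine similarity, $n=1$ and $r=1-\kappa$, where $\kappa\in V$ is symmetric and positive definite on mean-zero functions. Then $L_r(h)=\langle\kappa,k_h\rangle$. Only constant encoders are minimizers, but every sequence of encoders tending weakly to zero is minimizing.

### Rough distributions prevent oscillating encoders

This subsection and the next use the unrestricted setup.

**Definition 3 (Factorizable, rough and rapid kernels).** A kernel is *factorizable on* $A\subset U$ if it equals $\langle a(u),b(v)\rangle_{\ell^2}$ almost everywhere on $A\times A$, for bounded measurable $a,b:A\to\ell^2$. Its factorization norm is the infimum of $\sup|a|\,\sup|b|$ over such representations.

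A kernel is *rough* if it is factorizable on no set of positive measure. It is *rapid* if its singular values decay faster than every power of their index.

Factorizable kernels are the Schur multipliers of operator theory [14]. Rapid operators form a two-sided ideal that contains the finite-rank operators.

**Proposition 3.** Factorizable kernels on $A$ are closed under pointwise products and under series that converge absolutely in the factorization norm. This norm is submultiplicative. Every bounded, symmetric, positive semidefinite kernel is factorizable.

*Proof.* For products, take tensor products of the factors. For series, rescale so that $\sup|a_j|=\sup|b_j|$ and take direct sums.

For the last claim, diagonalize $\kappa=\sum_i\lambda_i\varphi_i\otimes\varphi_i$ and put $a^{(m)}=(\sqrt{\lambda_i}\varphi_i)_{i\le m}$. On any set $B$ of positive measure, the squared length of the average of $a^{(m)}$ is at most the average of $\kappa$ on $B\times B$. It is thus at most $\|\kappa\|_\infty$. Since $B$ is arbitrary, $|a^{(m)}|^2\le\|\kappa\|_\infty$ almost everywhere. Let $m\to\infty$. ∎

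We describe limits of oscillating encoders by *Young measures*, that is, measurable families $\nu=(\nu_u)_{u\in U}$ of probability measures on $Z$. Convergence means convergence of $\int a(u)\int b\,d\nu_u\,d\mu$ for all $a\in L^1(\mu)$ and $b\in C(Z)$. An encoder $h$ is identified with the family of point masses at $h(u)$.

**Theorem A (Young measures [15, 16]).** Let $\mu$ be an atomless standard probability measure and $Z$ a compact metric space. Every sequence of Young measures has a convergent subsequence. Every Young measure is a limit of a sequence of encoders. Encoders converge to an encoder as Young measures if and only if they converge in measure.

The next proposition is the key step. Excluding mixtures through second-order optimality conditions is an idea familiar from bang-bang control, for example [17].

**Proposition 4 (Compactness).** Let $r^s(u,v)=\frac12(r(u,v)+r(v,u))$. Assume one of the following:

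1. $r^s$ is rough.
2. $r^s=\rho+\rho_0$, where $\rho_0$ is rapid, and $\rho$ is positive semidefinite and not rapid on $A\times A$ for any $A$ of positive measure.

Then every minimizing sequence for $L_r$ has a subsequence converging in $L^2$ to a minimizer.

*Proof.* **Relaxation.** For a Young measure $\nu$, put $m=\int\nu_u\,d\mu$ and

$$L_r(\nu)=-\frac1\tau\iint r^s(u,v)\Big(\iint\phi\,d\nu_u\,d\nu_v\Big)d\mu\,d\mu+J(m).$$

To define $J(m)$, let $K=e^{\phi/\tau}$ and $G(z)=\int K(z,z')\,dm(z')$. Then

$$J(m)=\int\log\sum_{i=1}^nK(z_0,z_i)\,dm^{\otimes(n+1)}\quad(n<\infty),\qquad J(m)=\int\log G\,dm\quad(n=\infty).$$

This extends the loss, and the extension is continuous. For the first term, approximate $r^s$ in $L^1$ by finite sums of products, and note that $\phi$ is such a sum. For $J$, use weak convergence of $m$, under which $G$ converges uniformly on $Z$.

By Theorem A, a minimizing sequence has a subsequential limit $\nu$ that minimizes $L_r$ among all Young measures. It suffices to show that almost every $\nu_u$ is a point mass.

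**Second variation.** Suppose otherwise. Some coordinate $z_i$ then has positive variance under $\nu_u$ for a set of $u$ of positive measure. Let $\bar z_i(u)$ be its mean, and put

$$\beta_u(dz)=(z_i-\bar z_i(u))\,\nu_u(dz),\qquad d(u)=\int z\,\beta_u(dz).$$

The signed measure $\beta_u$ has mass zero and total variation at most $2R$. The coordinate $d_i(u)$ is the variance of $z_i$, so $d$ is bounded and is not almost everywhere zero.

For bounded measurable $s$, the family $\nu_u+t\,s(u)\beta_u$ is a Young measure for all small $t$ of either sign. The coefficient of $t^2$ in its loss is therefore non-negative.

Since $\beta_u$ has mass zero, $\iint\phi\,d\beta_u\,d\beta_v=d(u)^\top d(v)$ for both similarities. The coefficient of $t^2$ in $J(m+t\dot m)$ has the form $\iint\eta\,d\dot m\,d\dot m$, with $\eta$ smooth on $\mathbb R^E\times\mathbb R^E$. For finite $n$, obtain $\eta$ by holding two of the $n+1$ arguments fixed, integrating the rest against $m$, and summing over pairs. For $n=\infty$,

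$$\eta(z,z')=\frac{K(z,z')}{G(z)}-\frac12\int\frac{K(y,z)K(y,z')}{G(y)^2}\,dm(y).$$

Symmetrize $\eta$ and put $H(u,v)=\iint\eta\,d\beta_u\,d\beta_v$. Since $s$ is arbitrary, the bounded kernel

$$\tau H(u,v)-r^s(u,v)\,d(u)^\top d(v)\quad\text{is positive semidefinite.}\tag{2}$$

Multiply $\eta$ by a smooth cutoff equal to one on $Z\times Z$, and expand it in a Fourier series. This gives $H(u,v)=\sum_jc_ja_j(u)b_j(v)$, with uniformly bounded $a_j,b_j$ and with $c_j$ decaying faster than every power. So $H$ is both factorizable and rapid.

**Case 1.** By (2) and Prop. 3, $r^s(u,v)\,d(u)^\top d(v)$ is factorizable. Choose $d_0\neq0$ in the essential range of $d$. The set $A=\{u:|d(u)-d_0|\le|d_0|/4\}$ has positive measure. On $A\times A$,

$$d(u)^\top d(v)=|d_0|^2\,(1+\kappa(u,v)),$$

where $\kappa$ has factorization norm at most $\frac14+\frac14+\frac1{16}<1$. The pointwise reciprocal $1/(1+\kappa)=\sum_j(-\kappa)^j$ is thus factorizable on $A$. Multiplying by it shows that $r^s$ is factorizable on $A$, a contradiction.

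**Case 2.** Let $D_l$ be multiplication by the $l$-th coordinate of $d$. By (2),

$$0\preceq D_i\rho D_i\preceq\sum_lD_l\rho D_l\preceq\tau H-\sum_lD_l\rho_0D_l .$$

The last operator is rapid, so $D_i\rho D_i$ is rapid by the min-max principle. For small $c>0$, the set $A=\{d_i\ge c\}$ has positive measure and $D_i$ is invertible on $L^2(A)$. Hence $\rho$ is rapid on $A\times A$, a contradiction. ∎

To show that roughness is typical, we use the classical fact that Hadamard matrices have large factorization norm.

**Proposition 5 (A rough direction).** There is a symmetric rough kernel $\chi\in V$. It can be chosen continuous if $U$ is a compact metric space. For every $r\in\mathcal A$, the kernel $r^s+t\chi$ is rough for all but countably many $t$.

*Proof.* Up to null sets, identify $(U,\mu)$ with $\prod_{j\ge1}\{1,\dots,16^j\}$ under the uniform product measure. Let $W_j$ be the symmetric Sylvester–Hadamard matrix of order $16^j$. Its entries are $\pm1$ and its operator norm is $4^j$. Put

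$$\chi_0(u,v)=\sum_{j\ge1}3^{-j}W_j(u_j,v_j).$$

Suppose $\chi_0=\langle a(u),b(v)\rangle$ on $A\times A$, where $\mu(A)>0$ and $\sup|a|\sup|b|\le C$. By martingale convergence, for every large $j$ there is a cylinder $S$ fixing the first $j-1$ digits with $\mu(A\cap S)\ge\mu(S)/2$. Let $I$ be the set of $i$ for which $A_i=A\cap S\cap\{u_j=i\}$ has positive measure. Then $|I|\ge16^j/2$.

Let $T_{ii'}$ be the average of $\chi_0$ on $A_i\times A_{i'}$. The first $j-1$ terms of $\chi_0$ contribute a constant $c$ with $|c|\le\frac12$. The terms after the $j$-th contribute at most $3^{-j}/2$ in absolute value. Also, $T_{ii'}$ is the inner product of the averages of $a$ on $A_i$ and of $b$ on $A_{i'}$. These two descriptions give

$$\tfrac12\,3^{-j}|I|^2\le\sum_{i,i'\in I}W_j(i,i')(T_{ii'}-c)\le(C+\tfrac12)\,4^j|I|.$$

Thus $(4/3)^j\le4C+2$ for all large $j$, which is impossible. So $\chi_0$ is rough. So is $\chi=\Pi\chi_0$, which differs from it by a factorizable kernel.

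If $U$ is a compact metric space, regularity and Urysohn's lemma give continuous functions $\varphi_{j,i}:U\to[0,1]$, with disjoint supports for each $j$, that equal $1_{\{u_j=i\}}$ on a set $G_j$ of measure at least $1-2^{-j}$. Replace $W_j(u_j,v_j)$ by $\sum_{i,i'}W_j(i,i')\varphi_{j,i}(u)\varphi_{j,i'}(v)$. The new kernel is continuous, and on $\bigcap_{j\ge j_0}G_j$ it differs from $\chi_0$ by a factorizable kernel. These sets exhaust $U$ up to a null set, so the new kernel is rough. Applying $\Pi$ preserves continuity.

Finally, suppose $r^s+t\chi$ is factorizable on a set $A_t$ of positive measure for uncountably many $t$. Two of these sets must overlap in positive measure. Subtracting shows that $\chi$ is factorizable on the overlap, a contradiction. ∎

### CEBRA is consistent without realizability

**Proposition 6 (Main result).** In the unrestricted setup, fix any $E$, $Z$, $\phi$, $\tau>0$ and $n\le\infty$.

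1. Almost every $r$ is strongly consistent. This also holds within the symmetric densities, and within the continuous densities if $U$ is a compact metric space.
2. Every realizable $r$ is strongly consistent. Each line parallel to $\chi$ contains at most one realizable density.
3. If $r$ is strongly consistent, then $L_r$ has a minimizer $h^*$, and there is a function $\Omega$ with $\Omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$ such that
$$\min_{Q\in O(E),\,b\in\mathbb R^E}\|f\circ g-Qh^*-b\|^2\le\Omega(\varepsilon)$$
for every injective measurable $g$ and every encoder $f$ with excess loss at most $\varepsilon$. For cosine similarity, this holds with $b=0$.

*Proof.* (1) By Eq. (1), the excess loss is Lipschitz in $r$, uniformly over $\Theta$. Hence the set of $r$ with $\omega_r(\varepsilon)<1/j$ for some $\varepsilon>0$ is open for each $j$. The set $\mathcal C$ of densities that are not strongly consistent is therefore Borel.

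Let $B=\bigcup_jB_j$ be as in Prop. 2. Suppose $r\notin B$ and $r^s$ is rough. If $r\in\mathcal C$, there are two minimizing sequences whose centered similarities stay a fixed distance apart. By Prop. 4, subsequences converge in $L^2$ to two minimizers. These have different centered similarities, which contradicts Prop. 2.

Thus $r^s$ is not rough for any $r\in\mathcal C\setminus B$. By Prop. 5, this Borel set is thin along $\chi$. So $\mathcal C$ lies in a countable union of thin sets and is shy. All the directions can be chosen symmetric, and continuous when $U$ is a compact metric space. This gives the two variants.

(2) Let $\psi^*$ realize $r$, and put $\Delta=\psi_h-\psi^*$. For fixed $u$, consider

$$t\mapsto\log\int e^{\psi^*+t\Delta}\,d\mu(v)-\int r\,(\psi^*+t\Delta)\,d\mu(v),\qquad 0\le t\le1.$$

Its derivative vanishes at $0$. Its second derivative is the variance of $\Delta(u,\cdot)$ under a measure whose density is at least $c=e^{-2R^2/\tau}$. Consequently,

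$$\varepsilon_r(h)\ge\frac c2\,\mathbb E_u\operatorname{Var}_\mu\Delta(u,\cdot)\ge\frac c2\|\Pi\Delta\|^2,$$

which proves strong consistency. This is the usual comparison of KL divergence and logit distance [4].

By Prop. 3, a realizable density $e^{\psi^*}e^{-C(u)}$ is factorizable. Two such densities cannot differ by a nonzero multiple of $\chi$.

(3) Apply Prop. 1 to the centered encoders. For any $h,\tilde h$ with excess loss at most $\varepsilon$,

$$\min_{Q\in O(E),\,|b|\le2R}\|h-Q\tilde h-b\|^2\le\sqrt{2E}\,\tau\,\omega_r(\varepsilon).\tag{3}$$

For fixed $\tilde h$, the maps $Q\tilde h+b$ form a compact set. By (3), a minimizing sequence is therefore totally bounded in $L^2$. A subsequence converges to some $h^*:U\to Z$, which is a minimizer by continuity. Taking $\tilde h=h^*$ and $h=f\circ g$ in (3) proves the claim.

On the sphere, $h(u)^\top h(v)=1-\frac12|h(u)-h(v)|^2$, and rigid motions preserve distances. If $\|h-Qh^*-b\|\le\eta$, the uncentered kernels of $h$ and $h^*$ are thus within $4\eta$. Prop. 1 then gives $\min_Q\|h-Qh^*\|^2\le4\sqrt{2E}\,\eta$. ∎

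The conclusion is not confined to irregular densities.

**Corollary 1 (Smooth dynamics).** Let $U\subset\mathbb R^D$ be bounded, $\mu$ absolutely continuous, and $l\in\mathbb N$. There is a random $\xi\in V$ of class $C^l$ with the following property. For every $r\in\mathcal A$ that is the restriction of a $C^\infty$ function on $\mathbb R^{2D}$, and every $\sigma>0$, the density $r+\sigma\xi$ is almost surely strongly consistent.

*Proof.* Rescale so that the closure of $U$ lies in $(0,1)^D$. For $s>D+l$, the kernel

$$\rho(u,v)=\sum_{m\in\mathbb Z^D}(1+|m|)^{-s}e^{2\pi i\,m^\top(u-v)}$$

is real, positive semidefinite and $C^l$. Let $\mu(A)>0$, and shrink $A$ so that the density of $\mu$ is at most some $C$ on it. On $L^2(A,\mu)$,

$$\rho\succeq(1+K)^{-s}T_K,\qquad T_K=\sum_{|m|\le K}e^{2\pi i\,m^\top(u-v)}.$$

Let $M\asymp K^D$ be the number of terms. Then $T_K$ has rank at most $M$, trace $M\mu(A)$ and, by Bessel's inequality, norm at most $C$. At least $M\mu(A)/(2C)$ of its eigenvalues therefore exceed $\mu(A)/2$. So $\rho$ is not rapid on $A\times A$.

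In Prop. 2, take the $e_j$ to be centered polynomials, scaled to have $C^j$ norm at most $2^{-j}$ on $[0,1]^{2D}$. Put $\xi=\Pi\rho+\sum_j\zeta_je_j$. The series is almost surely smooth, smooth kernels are rapid, and $\Pi\rho-\rho$ has finite rank. Hence case 2 of Prop. 4 applies to $r+\sigma\xi$. By Fubini's theorem, this density almost surely avoids all the $B_j$. Conclude as in Prop. 6(1). ∎

### Nearly optimal models agree at explicit rates

Gaussian perturbations are known to isolate near-minimizers, with bounds in terms of Gaussian complexity; see Block et al. [18] and the sharp bounds of Ota [19]. We claim no novelty for this principle, and prove the form we need. The proof adapts the sliding-paraboloid argument of Alexandrov, Bakelman and Pucci.

**Proposition 7 (Isolation).** Let $e_j$ lie in a separable Hilbert space, with $\sum\|e_j\|<\infty$, and write $\xi(\zeta)=\sum\zeta_je_j$. For $\theta\in\Theta$, let $a_\theta\in\ell^2$ and $k_\theta=\xi(a_\theta)$. Assume that $k_\theta$ and $\ell:\Theta\to\mathbb R$ are bounded.

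Let $\varepsilon_\theta$ be the excess of $\ell(\theta)-\langle\xi(\zeta),k_\theta\rangle$ over its infimum. Let $\Lambda\in[0,\infty]$ be the infimum of the constants with

$$\|k_\theta-k_{\theta'}\|\le\sqrt\Lambda\,(\sqrt{\varepsilon_\theta}+\sqrt{\varepsilon_{\theta'}})\quad\text{for all }\theta,\theta'.$$

Then $\mathbb P(\Lambda>t)\le2w/t$, where $w=\sup_{F\subset\Theta\text{ finite}}\mathbb E\max_{\theta\in F}\langle\zeta,a_\theta\rangle$.

*Proof.* The condition $\Lambda\le t$ is closed in $\xi$, so $\Lambda$ is measurable.

First let $\Theta$ be finite. Among indices with equal $k_\theta$, keep one with the smallest $\ell$. Subtract one fixed $a_\theta$ from all of them. This changes neither $\Lambda$ nor $w$, and it makes $\max_\theta\langle\zeta,a_\theta\rangle\ge0$.

Put $\lambda=2/t$. Partition the values of $\zeta$ into cells $C_\theta$ according to the first minimizer of

$$\ell(\theta)-\langle\xi(\zeta),k_\theta\rangle-\tfrac\lambda2\|k_\theta\|^2.\tag{4}$$

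Let $\xi'=\xi(\zeta)+\lambda k_\theta$. Expanding the square shows that $\theta$ minimizes (4) if and only if

$$\ell(\theta')-\langle\xi',k_{\theta'}\rangle\ge\ell(\theta)-\langle\xi',k_\theta\rangle+\tfrac\lambda2\|k_{\theta'}-k_\theta\|^2\quad\text{for all }\theta'.\tag{5}$$

By the triangle inequality, $\Lambda\le t$ on each translated cell $C_\theta+\lambda a_\theta$.

For $\zeta\in C_\theta$ and $\zeta'\in C_{\theta'}$, adding the two optimality conditions gives $\langle\xi(\zeta)-\xi(\zeta'),k_\theta-k_{\theta'}\rangle\ge0$. If $\zeta+sa_\theta=\zeta'+sa_{\theta'}$, this inner product equals $-s\|k_\theta-k_{\theta'}\|^2$. So the sets $C_\theta+sa_\theta$ are disjoint for every $s\ge0$.

By the Cameron–Martin formula, their total probability is

$$P(s)=\sum_\theta\mathbb E\Big[1_{C_\theta}\,e^{-s\langle\zeta,a_\theta\rangle-s^2|a_\theta|^2/2}\Big].$$

Differentiate, shift back, and use disjointness:

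$$P'(s)=-\sum_\theta\mathbb E\big[1_{C_\theta+sa_\theta}\langle\zeta,a_\theta\rangle\big]\ge-w.\tag{6}$$

Since $P(0)=1$, we obtain $\mathbb P(\Lambda\le t)\ge1-\lambda w$.

For general $\Theta$, take increasing finite sets $\Theta_m$ whose pairs $(\ell(\theta),k_\theta)$ are together dense among all such pairs. With probability at least $1-2w/t$, the corresponding constants satisfy $\Lambda_m\le t$ infinitely often. On that event the inequality passes to the limit, because the minima over $\Theta_m$ converge to the infimum. ∎

**Proposition 8 (Rates).** Let the marginals and $q$ be arbitrary, and let the encoders be shared or separate. Write $\varepsilon,\tilde\varepsilon$ for the excess losses of $\theta,\tilde\theta\in\Theta$.

1. Partition $X$ and $Y$ into at most $N$ bins each. Let $\bar k_\theta$ be the average of $k_\theta$ on pairs of bins, and put $\xi=\sigma\sum_{a,b}\zeta_{ab}\,\Pi(1_a\otimes1_b)$. For every class $\Theta$ and every $r\in\mathcal A$, the excess losses under $r+\xi$ satisfy, for all $\theta,\tilde\theta$,
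$$\|\bar k_\theta-\bar k_{\tilde\theta}\|\le\sqrt\Lambda\,(\sqrt\varepsilon+\sqrt{\tilde\varepsilon}),\qquad\mathbb P(\Lambda>t)\le\frac{4R^2N^{3/2}}{\sigma\tau t}.$$
2. Let $X,Y\subset\mathbb R^D$ be bounded and the encoders uniformly Lipschitz. For almost every $r$ and every $0<\alpha<4/(4+3D)$, there is $C$ with $\|k_\theta-k_{\tilde\theta}\|^2\le C(\varepsilon+\tilde\varepsilon)^\alpha$ for all $\theta,\tilde\theta$.
3. If the encoders are moreover restrictions of a bounded family in $C^{2D+1}(\mathbb R^D)$, this holds with $\alpha=1$.

In part 1, $r+\xi$ is non-negative whenever $4\sigma\max|\zeta_{ab}|\le\operatorname{ess\,inf}r$.

*Proof.* (1) Discard bins of measure zero, and let $\bar f_a,\bar f'_b$ be the bin means. Then $\bar k_\theta=\xi(a_\theta)$ for the matrix $a_\theta=(\bar f_a^\top\bar f'_b/(\sigma\tau))_{a,b}$. Its nuclear norm is at most $NR^2/(\sigma\tau)$.

A standard Gaussian matrix with at most $N$ rows and columns has expected operator norm at most $2\sqrt N$ [20]. Hence $w\le2R^2N^{3/2}/(\sigma\tau)$. Since $\langle\xi,k_\theta\rangle=\langle\xi,\bar k_\theta\rangle$, Prop. 7 applies with $\ell=L_r$.

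(2) For $j\ge1$, let $\xi_j$ be independent perturbations as in part 1, using dyadic cubes of side $2^{-j}$ and $\sigma=j^{-2}$. Then $\mathbb E\|\xi_j\|_\infty=O(j^{-3/2})$, so $\xi=\sum\xi_j$ converges in $V$ almost surely.

Fix $r$ and apply part 1 at level $j$, conditionally on the other levels. There are $O(2^{jD})$ bins, so $\mathbb P(\Lambda_j>j^42^{3jD/2})=O(j^{-2})$. Binning changes $k_\theta$ by $O(2^{-j})$. By the Borel–Cantelli lemma, almost surely, for all large $j$ and all $\theta,\tilde\theta$,

$$\|k_\theta-k_{\tilde\theta}\|\le2j^22^{3jD/4}\sqrt{\varepsilon+\tilde\varepsilon}+O(2^{-j}).$$

For small positive excess, choose $2^{-j}\asymp(\varepsilon+\tilde\varepsilon)^{2/(4+3D)}$. For zero excess, let $j\to\infty$. Otherwise use boundedness of $k_\theta$. For fixed $C$ and $\alpha$ the claimed inequality is a closed condition on $r$, so the exceptional set is Borel, and hence shy.

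(3) Apply a smooth cutoff and expand in a real Fourier series. This gives $f=\sum_mb_m\varphi_m$ and $f'=\sum_mb'_m\varphi_m$, with $|\varphi_m|\le1$ and

$$|b_m|,\,|b'_m|\le c_m^2,\qquad c_m=C(1+|m|)^{-D-1/2}.$$

The sum $S=\sum c_m$ is finite. Take $e_{mm'}=c_mc_{m'}\Pi(\varphi_m\otimes\varphi_{m'})$, so that $\sum\|e_{mm'}\|_\infty\le4S^2$. The kernel $k_\theta$ has coefficients $b_m^\top b'_{m'}/(\tau c_mc_{m'})$, which are at most $c_mc_{m'}/\tau$ in absolute value. Thus $w\le S^2/\tau$. By Prop. 7, $\Lambda<\infty$ almost surely at $r+\xi$, for every $r$. ∎

### The exceptional distributions cannot be removed

**Proposition 9 (Symmetric labels).** Let $U$ be $\{1,\dots,N\}$, or $[0,1]$ cut into $N$ equal bins, with uniform $\mu=q$ and $N\ge E+2$. Let $r=N\cdot1\{\text{same bin}\}$, and use all shared encoders with cosine similarity.

For every $n$ and $\tau$, the density $r$ is not strongly consistent. Every encoder with sufficiently small excess loss has a partner with the same loss and covariance, whose binned embedding linearly explains at most a fraction $E/(N-1)$ of the variance of its own.

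*Proof.* Let $L_0$ be the loss of a constant encoder. Take a non-constant encoder that is constant on bins. Its similarity is maximal on all positive pairs, and strictly smaller on negative pairs with positive probability. So $\inf L_r=L_0-\gamma$ for some $\gamma>0$.

Let $v(h)$ be the total variance of the bin means of $h$. Jensen's inequality gives $J(h)\ge L_0+\langle1,\psi_h\rangle$, and hence

$$L_r(h)\ge L_0-\langle r-1,k_h\rangle=L_0-v(h)/\tau.$$

Thus $v(h)\ge\tau\gamma/2$ whenever the excess loss is at most $\gamma/2$.

Permuting the bins preserves the loss and the covariance. Let $F$ be the centered $N\times E$ matrix of bin means, and let $P_\pi$ project onto the column space of its row permutation by $\pi$. The average of $P_\pi$ over all $\pi$ commutes with permutations, annihilates constants and has trace at most $E$. On centered vectors it is therefore a scalar of size at most $E/(N-1)$.

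Some $\pi$ consequently has $\|P_\pi F\|_{\rm F}^2\le\frac E{N-1}\|F\|_{\rm F}^2$. The mean squared residual of any affine regression is then at least $(1-\frac E{N-1})\tau\gamma/2$, however small the excess loss. By Prop. 1, strong consistency fails. ∎

**Proposition 10 (Sharpness of the binned rate).** Let $4\mid N$ and $U=\{1,\dots,N\}$, with uniform $\mu=q$, singleton bins and $r=1$. Let $\Theta$ consist of the shared, balanced encoders $s\in\{\pm1\}^N$. Then the least constant in Prop. 8(1) satisfies

$$\lim_{t\to\infty}t\,\mathbb P(\Lambda>t)\ge\frac{N^{3/2}}{\sqrt\pi\,\sigma\tau}.$$

*Proof.* Follow the proof of Prop. 7 with $a_s=ss^\top/(\sigma\tau)$. Omit the initial subtraction, which was needed only for the inequality in (6). All encoders have the same loss at $r=1$ and the same $\|k_s\|$. So the cells do not depend on $\lambda$, and $C_s$ is where $\langle\zeta,a_s\rangle$ is largest.

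The equivalence of (4) and (5) gives $\mathbb P(\Lambda\le t)=P(2/t)$, because ties between distinct kernels have probability zero. The identity in (6) gives $P'(0)=-w$. The limit therefore equals $2w$, where $w=\mathbb E\max_ss^\top\zeta s/(\sigma\tau)$.

To bound $w$, take $s=(x,-x,\mathbf1,-\mathbf1)$ with $x\in\{\pm1\}^{N/4}$. The part of $s^\top\zeta s$ that is linear in $x$ is $\sum_ix_iY_i$, with $Y_i\sim\mathcal N(0,2N)$. The other terms involve entries of $\zeta$ independent of $Y$. Choosing $x_i=\operatorname{sign}Y_i$ gives expectation $\frac N4\cdot2\sqrt{N/\pi}$. Hence $2w\ge N^{3/2}/(\sqrt\pi\,\sigma\tau)$. ∎
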